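# Minimax estimator in the general regression model. Exact order of risk and a consistency criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact order of the largest risk, over all designs, of the minimax (Chebyshev) estimator in linear regression. The error distribution is arbitrary, and the number $q$ of parameters may grow with the sample size $N$. The answer is expressed through the ranges and the midrange of the errors. It gives a necessary and sufficient condition for consistency uniformly over designs, which for normal errors reads $\ln q=o(\sqrt{\ln N})$. For bounded errors with power behavior at the endpoints, we also find the exact order of the estimation error for each individual design.

## 1 Introduction

Let the observations follow the linear regression model
$$y_j=\langle x_j,\theta\rangle+\epsilon_j,\qquad j=\overline{1,N},\tag{1}$$
in which $\theta\in\mathbb R^q$ is unknown, the $x_j$ are the rows of a design matrix $X$, and the errors $\epsilon_j$ are independent with a common distribution function (d.f.) $F$. For the first $n$ errors put
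$$Z_n=\max_{j\le n}\epsilon_j,\qquad W_n=\min_{j\le n}\epsilon_j,\qquad R_n=Z_n-W_n,\qquad Q_n=\frac{Z_n+W_n}{2},$$
$$Z_n^*=\max_{j\le n}|\epsilon_j|=\frac{R_n}{2}+|Q_n|.$$

**Definition 1.** A *minimax estimator* (MME) is any minimizer $\widehat\theta$ of
$$\Delta(\tau)=\max_{j\le N}|y_j-\langle x_j,\tau\rangle|.$$
The minimal value is denoted by $\widehat\Delta$. An MME is *basic* if $(\widehat\theta,\widehat\Delta)$ is a vertex of the polyhedron $\{(\tau,\Delta):\Delta(\tau)\le\Delta\}$.

The MME need not be unique, and $\sup_{\widehat\theta}$ below runs over all minimizers. If $X$ has rank $q$, basic MMEs exist. They are the solutions produced by the simplex method.

Ivanov, Matsak, and Polotskiy [10] related the MME to extreme value theory. In the location model, $\widehat\theta-\theta=Q_N$. In model (1), they considered designs that repeat a fixed finite set of points, and symmetric errors for which $b_n(Z_n-a_n)$ has a nondegenerate limit law. They proved consistency with rate $b_n^{-1}$ when $b_n\to\infty$, and noted that consistency fails for Laplace errors. They also showed that the MME outperforms the least squares estimator (LSE) for bounded errors with tail exponent $\alpha<2$. The general model (1) was singled out there as the difficult case.

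For simple regression with uniform errors, rates go back to [17, 18]. Knight [11] obtained the limit law of the MME for fixed $q$, under regularity conditions on the design and the error tails. Yi and Neykov [19] gave finite-sample bounds for uniform errors and random designs, for example $O(q\ln q/N)$ for a Gaussian design, and indicated an extension to bounded symmetric errors. Compton and Schramm [4] proved a lower bound of order $q/N$ for uniform errors and a Gaussian design. They also studied other, adaptive, estimators for sub-Gaussian designs.

Here we remove the restrictions on the design, the symmetry of the errors, and the domain of attraction. Our main result is that, for $N\ge4q$ and every $F$ with a finite $p$th moment,
$$\sup_X\ \mathbb E\sup_{\widehat\theta}\frac1N\sum_{j=1}^N|\langle x_j,\widehat\theta-\theta\rangle|^p\ \asymp\ \mathbb E|Q_N|^p+\max_{1\le m\le N/(4q)}\frac{mq}{N}\,\mathbb E(R_N-R_m)^p,$$
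with constants that depend on $p$ only. The first term is the risk in the location model. The second is the price of $q$ arbitrary regressors.

## 2 The main theorems

We write $u\lesssim v$ if $u\le Cv$, and $u\asymp v$ if $u\lesssim v\lesssim u$. Outside the examples, these constants depend on $p$ only. The Euclidean norm is denoted by $|\cdot|$.

A bound on the $j$th residual confines $\widehat\theta-\theta$ to a random slab. All our upper estimates come from the following inequality for intersections of such slabs.

**Theorem 1.** *Let $(x_j,A_j,B_j)$, $j=\overline{1,N}$, be independent random elements of $\mathbb R^q\times[0,\infty)^2$, with $x_j$ independent of $(A_j,B_j)$. The $x_j$ may be nonrandom. Put*
$$S_j=\{d\in\mathbb R^q:-A_j\le\langle x_j,d\rangle\le B_j\},$$
$$G_j(s)=\min\{\mathbb P(A_j<s),\mathbb P(B_j<s)\},\qquad \Psi(d)=\sum_{j=1}^N\mathbb E\,G_j(|\langle x_j,d\rangle|).$$
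*There is an absolute constant $C_0$ such that, for all $t>0$,*
$$\mathbb P\Big(\sup_{d\in S_1\cap\dots\cap S_N}\Psi(d/3)>C_0(q+t)\Big)\le e^{-t}.$$

**Remark 1.** Take $A_j=B_j=1$ and i.i.d. vectors $x_j$ with any distribution. Then, with probability at least $1-e^{-t}$, every linear form bounded by 1 in modulus on the sample exceeds 3 in modulus on a set of measure at most $C_0(q+t)/N$.

The classical $\varepsilon$-net theorem [8] has an additional factor $\ln(N/q)$. Without a margin such a factor is needed: for the uniform law on the unit circle, the largest gap in the sample makes $\sup\Psi(d)$ of order $\ln N$. Nets with a Euclidean margin and no logarithm are constructed in [2], but they are not random samples.

The closest result known to us is due to Hayakawa, Lyons, and Oberhauser [9]. In polar form, for symmetric i.i.d. data, it places the intersection in a multiple of the *convex hull* of $\{\Psi\le C(q+t)\}$. This set is in general not convex, and for arbitrary $F$ we need the set itself. For the minimizer alone, and i.i.d. pairs $(x_j,y_j)$, the probability that a new residual exceeds $\widehat\Delta$ was studied in [6].

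For $y>1$ let
$$a_\pm(y)=\inf\{z:\mathbb P(\pm\epsilon_1>z)\le1/y\}.$$
For symmetric errors we write $a=a_+=a_-$.

**Corollary 1.** *Let the errors be symmetric. Let the rows $x_j$ be nonrandom, or independent of each other and of the errors. Suppose that, for some $\kappa>0$,*
$$\frac1N\sum_{j=1}^N\mathbb P(|\langle x_j,v\rangle|\ge\kappa)\ge\kappa\quad\text{whenever }|v|=1.$$
*Let $0<\delta<1$, and suppose that $y=\kappa N/(C_0(q+\ln(1/\delta)))>1$. Then, with probability at least $1-2\delta$,*
$$\sup_{\widehat\theta}|\widehat\theta-\theta|\le\frac3\kappa\big(a(2N/\delta)-a(y)\big).$$

For fixed $q$ and $F$ in a domain of attraction, the right-hand side is $O(b_N^{-1})$, so the corollary contains Theorem 2 of [10]. For uniform errors and a Gaussian design it is $O(q/N)$, which matches the lower bound in [4].

We now drop all conditions on the design. From here on it is nonrandom. Let $\mathcal X$ be the set of all $N\times q$ matrices. Let $\mathcal X_0$ be the set of $N\times(q+1)$ matrices whose first column consists of ones, that is, of models with a constant term and $q$ further regressors. For $p>0$ set
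$$L_p=\sup_{\widehat\theta}\frac1N\sum_{j=1}^N|\langle x_j,\widehat\theta-\theta\rangle|^p,\qquad
L_p^0=\sup_{\widehat\theta}\frac1N\sum_{j=1}^N|\langle x_j,\widehat\theta-\theta\rangle-Q_N|^p,$$
$$M_p=\max_{1\le m\le N/(4q)}\frac{mq}N\,\mathbb E(R_N-R_m)^p .$$

**Theorem 2.** *Let $p>0$, $\mathbb E|\epsilon_1|^p<\infty$, and $N\ge4q$. Then, with constants depending on $p$ only,*

(i) $\ \displaystyle\sup_{X\in\mathcal X}\mathbb E L_p\asymp\mathbb E|Q_N|^p+M_p$;

(ii) $\ \displaystyle\sup_{X\in\mathcal X_0}\mathbb E L_p^0\asymp M_p$.

*If $F$ is continuous, both relations remain true when $\sup_{\widehat\theta}$ is replaced by $\inf_{\widehat\theta}$.*

The last assertion shows that the lower bounds are not caused by a bad choice among the minimizers. Part (ii) extends the identity $\widehat\theta-\theta=Q_N$ to every model with a constant term and gives the exact worst-case size of the remainder.

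**Theorem 3.** *Let $F$ be nondegenerate, let $1\le q=q_N\le N/4$, and let $N\to\infty$. The following statements are equivalent:*

(a) $\ \displaystyle\sup_{X\in\mathcal X}\mathbb E\sup_{\widehat\theta}\frac1N\sum_{j=1}^N\min\{1,|\langle x_j,\widehat\theta-\theta\rangle|\}\to0$;

(b) $\ \displaystyle\sup_{X\in\mathcal X}\mathbb E L_p\to0$ *for every $p>0$;*

(c) *both of the following conditions hold:*
$$\frac qN\to0,\qquad a_\pm(N)-a_\pm\Big(\frac N{4q}\Big)\to0,\tag{2}$$
$$a_+(N)-a_-(N)\to0.\tag{3}$$

*For the class $\mathcal X_0$ and the centered quantities $\langle x_j,\widehat\theta-\theta\rangle-Q_N$, the same equivalence holds with (3) omitted.*

**Remark 2.** For fixed $q$, condition (2) means that $a_\pm(2y)-a_\pm(y)\to0$. This is the stability of the sample extremes in the sense of Gnedenko [7]. For symmetric $F$ in a domain of attraction it is the condition $b_n\to\infty$ of [10]. For bounded errors, (2) reduces to $q=o(N)$.

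In the two examples below the constants depend on $p$ and $F$.

**Example 1.** For normal errors and $N\ge8q$,
$$\sup_{X\in\mathcal X}(\mathbb EL_p)^{1/p}\asymp\frac{\ln(4q)}{\sqrt{\ln N}}.\tag{4}$$
Thus the MME is consistent uniformly over designs if and only if $\ln q=o(\sqrt{\ln N})$. For the LSE, $q=o(N)$ suffices.

**Example 2.** Let $|\epsilon_1|\le1$ and $\mathbb P(\pm\epsilon_1>1-h)\asymp h^\alpha$ for $0<h\le1$. Then, for $N\ge 4q$,
$$\sup_{X\in\mathcal X}\mathbb EL_p\asymp(q/N)^{\min(1,\,p/\alpha)}.\tag{5}$$
In particular, $\mathbb E\sum_j|\langle x_j,\widehat\theta-\theta\rangle|^\alpha\lesssim q$ for every design and every $\alpha>0$.

Theorems 2 and 3 concern the least favorable design, and a particular design may do better. For errors of the kind in Example 2 and fixed $q$, each design can be treated separately. Assume that

**(A)** the errors have a density $f$ on $(-1,1)$, and for some $\alpha,c_1,c_2>0$,
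$$c_1(1-|s|)^{\alpha-1}\le f(s)\le c_2(1-|s|)^{\alpha-1}.$$

For $X$ of rank $q$ and $c\in\mathbb R^q$ put
$$\sigma_\alpha(c)=\max\Big\{\langle c,d\rangle:\sum_{j=1}^N|\langle x_j,d\rangle|^\alpha\le1\Big\}.$$

**Theorem 4.** *Let (A) hold.*

(i) *For every $\delta>0$ there is $K=K(\delta,q,F)$ with the following property. For every $N>q$, every $X$ of rank $q$, and every $c\ne0$, with probability at least $1-\delta$ all basic MMEs satisfy*
$$K^{-1}\sigma_\alpha(c)\le|\langle c,\widehat\theta-\theta\rangle|\le K\sigma_\alpha(c).$$
*The upper bound holds for all MMEs.*

(ii) *Let $x_1,x_2,\dots$ be a sequence spanning $\mathbb R^q$. If*
$$\sum_{j=1}^\infty|\langle x_j,v\rangle|^\alpha=\infty\quad\text{for all }v\ne0,\tag{6}$$
*then $\sup_{\widehat\theta}|\widehat\theta-\theta|\to0$ almost surely as $N\to\infty$. If (6) fails, no sequence of basic MMEs converges to $\theta$ in probability.*

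**Remark 3.** Let the errors be centered. With exponent 2, condition (6) is the classical criterion $(X^TX)^{-1}\to0$ for consistency of the LSE [5, 12]. Moreover, the LSE of $\langle c,\theta\rangle$ has standard deviation $(\operatorname{Var}\epsilon_1)^{1/2}\sigma_2(c)$.

Since $\sigma_\alpha(c)$ is nondecreasing in $\alpha$, the threshold $\alpha=2$ found in [10] applies to every design and every linear functional. For $\alpha\le2$ the MME is never worse in order than the LSE, and for $\alpha\ge2$ a basic MME is never better. For instance, if $q=1$ and $x_j=j^{-r}$, then the MME is consistent exactly when $r\le1/\alpha$, and the LSE exactly when $r\le1/2$.

## 3 Proofs of the main results

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^q$. We use four known facts.

- Marginals of a log-concave function are log-concave [16]. In particular, so is $s\mapsto\int_{-\infty}^sg$ for an integrable log-concave $g$.
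- A log-concave density on the line with variance $s^2$ does not exceed $1/s$ [15, Lemma 5.5].
- If $P=-P$ is convex, then $\gamma(P+b)\le\gamma(P)$ for all $b$ [3].
- If $\Pi$ is a Poisson process with intensity measure $\mu$ and $\psi\ge0$, then $\mathbb E\sum_{S\in\Pi}\psi(S,\Pi-\delta_S)=\int\mathbb E\psi(S,\Pi)\,\mu(dS)$ (Mecke's formula [14, Chap. 4]).

The first two lemmas bound the total effect of deleting one constraint at a time.

**Lemma 1.** *Let $D\subset\mathbb R^q$ be a cube and let $S_1,\dots,S_n$ be slabs, all containing 0 in the interior. Put $T=D\cap\bigcap_iS_i$ and $T^j=D\cap\bigcap_{i\ne j}S_i$. Then*
$$\sum_{j=1}^n\Big(1-\frac{\operatorname{vol}T}{\operatorname{vol}T^j}\Big)\le2q.$$

*Proof.* A slab is the intersection of two half-spaces with disjoint complements. The term for $S_j$ is therefore at most the sum of the two terms obtained by deleting only one of these half-spaces. So it suffices to prove the bound for half-spaces.

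Suppose that deleting a half-space enlarges $T$ to a set $T'$ of greater volume. Let $g(s)$ be the $(q-1)$-volume of the section of $T'$ at signed distance $s$ from the boundary hyperplane, with $s\ge0$ on $T$. Put $g^*=\sup_{s\ge0}g(s)$. By log-concavity, $g(s)/\int_{-\infty}^sg$ is nonincreasing. Hence
$$1-\frac{\operatorname{vol}T}{\operatorname{vol}T'}=\frac{\int_{-\infty}^0g}{\operatorname{vol}T'}\le\frac{g(0)}{g^*}.$$
The centroid of $T$ lies at distance
$$h=\frac1{\operatorname{vol}T}\int_0^\infty sg(s)\,ds\ge\frac{\operatorname{vol}T}{2g^*}$$
from the hyperplane. So the term is at most $2hg(0)/\operatorname{vol}T$.

Now $hg(0)/q$ is the volume of the pyramid over a facet of $T$ with apex at the centroid. Different half-spaces with nonzero terms correspond to different facets. The volumes of these pyramids add up to at most $\operatorname{vol}T$. ∎

**Lemma 2.** *Let $\mu$ be a finite measure on the set of origin-symmetric slabs that contain the unit ball. Put $V(v)=\mu\{S:v\notin S\}$ and $H(\lambda)=\int e^{-\lambda V}d\gamma$. Then, for every $b\in\mathbb R^q$,*
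$$\int Ve^{-V}d\gamma\le qH(1),\qquad\int\exp\Big\{-\frac14V\Big(\frac{b+v}2\Big)\Big\}\gamma(dv)\le8^qH(1).$$

*Proof.* Let $\Pi$ be a Poisson process of slabs with intensity $\lambda\mu$. Let $P$ be the intersection of its slabs, and let $P^S$ be the intersection with $S$ deleted. Then $\mathbb P(v\in P)=e^{-\lambda V(v)}$ and $H(\lambda)=\mathbb E\gamma(P)$.

Write $S=\{v:|\langle e,v\rangle|\le r\}$, where $|e|=1$ and $r\ge1$. Let $g(s)$ be the $(q-1)$-dimensional Gaussian measure of the section of $P^S$ by $\{\langle e,v\rangle=s\}$. This function is even and log-concave, so it is nonincreasing for $s\ge0$. With $\varphi$ the standard normal density,
$$\gamma(P^S\setminus S)=2\int_r^\infty g\varphi\le2g(r)\frac{\varphi(r)}r\le2rg(r)\varphi(r).$$
The last expression is the flux of the vector field $(2\pi)^{-q/2}e^{-|v|^2/2}\,v$ out of $P$ through $P\cap\partial S$. A slab that occurs twice has $\gamma(P^S\setminus S)=0$, and distinct slabs give distinct facets. By the divergence theorem,
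$$\sum_{S\in\Pi}\gamma(P^S\setminus S)\le\int_P(q-|v|^2)\,\gamma(dv)\le q\gamma(P).$$
Taking expectations and using Mecke's formula, we obtain
$$-\lambda H'(\lambda)=\int\lambda Ve^{-\lambda V}d\gamma\le qH(\lambda).$$
This gives the first assertion, and also $H(1/4)\le4^qH(1)$. For $\lambda=1/4$, the second integral in the lemma equals
$$\mathbb E\gamma(2P-b)\le\mathbb E\gamma(2P)\le2^qH(1/4).\qquad∎$$

**Proof of Theorem 1.** As $\Psi\le N$, we may assume that $N\ge4$.

Both $A_j$ and $B_j$ are stochastically smaller than a variable with d.f. $G_j$. By quantile coupling, we may increase them so that both have d.f. exactly $G_j$, keeping all the independence assumptions. This enlarges the slabs and does not change $\Psi$. Now
$$\mathbb P(d\notin S_j)=\mathbb EG_j(|\langle x_j,d\rangle|)=\mathbb P(A_j<|\langle x_j,d\rangle|).$$
We may also assume that $A_j,B_j>0$ and that $d$ ranges over a fixed cube $D$ centered at 0. Indeed, one can add $\eta>0$ to $A_j$ and $B_j$, and afterwards let $\eta\downarrow0$ and $D\uparrow\mathbb R^q$. The modified functions $\Psi$ increase to the original one because the $G_j$ are left-continuous.

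For a set of indices $J$, let $\Psi_J$ be the part of the sum $\Psi$ with $j\in J$.

*Step 1. A stage at which most feasible points have small $\Psi_J$.* The pair of martingale bounds in this step follows the device of Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy [1].

Let $\pi$ be an independent uniform permutation of the indices, let $n=\lfloor N/4\rfloor$, and put
$$T_i=D\cap S_{\pi(1)}\cap\dots\cap S_{\pi(i)},\qquad\omega_i=1-\frac{\operatorname{vol}T_i}{\operatorname{vol}T_{i-1}}\in[0,1].$$
Sums over $i$ in this step run over $n<i\le2n$.

Condition on all the slabs and on $\pi(i+1),\dots,\pi(N)$. This determines $\omega_{i+1},\dots,\omega_N$, and by Lemma 1 the conditional mean of $\omega_i$ is at most $2q/i$. Since $e^\omega\le1+(e-1)\omega$ on $[0,1]$, successive conditioning gives
$$\mathbb E\exp\sum\omega_i\le\exp\{2(e-1)q\ln2\}\le e^{3q}.$$

Next, let $\mathcal F_i$ be generated by $\pi(1),\dots,\pi(i)$ and the corresponding triples, and put $\bar\omega_i=\mathbb E(\omega_i\mid\mathcal F_{i-1})$. Since $e^{-\omega}\le1-\omega/2$ on $[0,1]$,
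$$\mathbb E\exp\sum(\bar\omega_i/2-\omega_i)\le1.$$
The Cauchy–Schwarz inequality now yields $\mathbb E\exp\sum\bar\omega_i/4\le e^{3q/2}$. So, with probability at least $1-e^{-t}$, there is $k\in[n,2n-1]$ with $\bar\omega_{k+1}\le(6q+4t)/n$.

The first such $k$ is a stopping time. We condition on $\mathcal F_k$ and put $J=\{\pi(k+1),\dots,\pi(N)\}$. The triples with $j\in J$ remain independent and keep their original laws. If $U$ is uniform on $T_k$, then $\bar\omega_{k+1}=\mathbb E\Psi_J(U)/\operatorname{card}J$. As $N\le7n$,
$$\mathbb E\Psi_J(U)\le42(q+t).\tag{7}$$

*Step 2. Choice of coordinates.* Make a linear change of $d$, and the dual change of the $x_j$, so that $\operatorname{Cov}U=16I$. For $x\ne0$, the density of $\langle x,U\rangle$ is log-concave and hence at most $1/(4|x|)$. Therefore $\mathbb P(|\langle x,U\rangle|\ge|x|)\ge1/2$, and (7) implies
$$\mu_0:=\sum_{j\in J}\mathbb P(A_j<|x_j|)\le84(q+t).$$
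Put
$$V(v)=\sum_{j\in J}\mathbb P\big(|x_j|\le A_j<|\langle x_j,v\rangle|\big),\qquad\text{so that}\quad V\le\Psi_J\le V+\mu_0.$$
When $|x_j|\le A_j$, the slab $\{v:|\langle x_j,v\rangle|\le A_j\}$ contains the unit ball. So $V$ has the form required in Lemma 2. The probability measure $\gamma_V=e^{-V}\gamma/H(1)$ is symmetric, and
$$\int\Psi_J\,d\gamma_V\le q+\mu_0.\tag{8}$$

Let $T'$ be the part of $T_k$ within distance $8\sqrt q$ of its centroid. By Chebyshev's inequality, $\operatorname{vol}T'\ge\frac34\operatorname{vol}T_k$. If $b,b'\in T_k$ and $|b-b'|>16\sqrt q$, then $(b+T')/2$ and $(b'+T')/2$ are disjoint subsets of $T_k$. Hence $T_k$ has a $16\sqrt q$-net $\mathcal N$ with at most $\frac43 2^q\le3^q$ points.

*Step 3. Passage to all feasible points.* We use a Gaussian change of measure, as in PAC-Bayesian margin bounds [13]. Put
$$\nu(w)=\operatorname{card}\{j\in J:w\notin S_j\},\qquad\psi(w)=\frac14\Psi_J(w)-\nu(w),$$
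$$Y=\sum_{b\in\mathcal N}\int e^{\psi((b+v)/2)}\gamma(dv).$$
By independence, $\mathbb Ee^{-\nu(w)}\le e^{-\Psi_J(w)/2}$, so $\mathbb Ee^{\psi(w)}\le e^{-V(w)/4}$. Lemma 2 gives $\mathbb EY\le24^qH(1)$.

Also, $\int\nu\,d\gamma_V$ is a sum of independent variables with values in $[0,1]$, and its mean is bounded by (8). Thus $\mathbb E\exp\int\nu\,d\gamma_V\le e^{2(q+\mu_0)}$. Consequently, with conditional probability at least $1-2e^{-t}$,
$$Y\le24^qe^tH(1),\qquad\int\nu\,d\gamma_V\le2(q+\mu_0)+t.\tag{9}$$

Assume (9), and take any $d\in D\cap S_1\cap\dots\cap S_N$. Choose $b\in\mathcal N$ with $|d-b|^2\le256q$. Shift the variable of integration by $d-b$. Then use $\gamma\ge H(1)\gamma_V$, Jensen's inequality, and the symmetry of $\gamma_V$:
$$Y\ge\int\exp\Big\{\psi\Big(\frac{d+v}2\Big)-\langle d-b,v\rangle-\frac{|d-b|^2}2\Big\}\gamma(dv)\ge H(1)\exp\Big\{\int\psi\Big(\frac{d+v}2\Big)\gamma_V(dv)-128q\Big\}.$$
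On comparison with (9), the factor $H(1)$ cancels. The slabs are convex and contain $d$, so $\nu((d+v)/2)\le\nu(v)$. It follows that
$$\frac14\int\Psi_J\Big(\frac{d+v}2\Big)\gamma_V(dv)\le132q+2(q+\mu_0)+2t.$$
With $w=(d+v)/2$ we have $d=2w-v$, and so $|\langle x,d\rangle|/3\le\max\{|\langle x,w\rangle|,|\langle x,v\rangle|\}$ for all $x$. Thus $\Psi_J(d/3)\le\Psi_J(w)+\Psi_J(v)$. Integrating in $v$ and using (8), we get
$$\Psi_J(d/3)\le537q+8t+9\mu_0\le1300(q+t).$$

This holds for all such $d$ with probability at least $1-3e^{-t}$, and $J$ contains $\pi(2n),\dots,\pi(N)$. The same argument for the reversed permutation gives a set containing $\pi(1),\dots,\pi(N+1-2n)$. The two sets cover all indices. Hence $\sup\Psi(d/3)\le2600(q+t)$ with probability at least $1-6e^{-t}$. Replacing $t$ by $t+2$ proves the theorem with $C_0=7800$. ∎

**Proof of Corollary 1.** Put $\beta=a(2N/\delta)$, so that $\mathbb P(Z_N^*>\beta)\le\delta$. Apply Theorem 1 with $A_j=(\beta-\epsilon_j)_+$, $B_j=(\beta+\epsilon_j)_+$, and $t=\ln(1/\delta)$. Here $G_j(s)=\mathbb P(\epsilon_1>\beta-s)$ for $s>0$.

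If $Z_N^*\le\beta$, then $\widehat\Delta\le\beta$, and $d=\widehat\theta-\theta$ lies in all the slabs. Hence, with probability at least $1-2\delta$, every such $d\neq0$ satisfies
$$\kappa N\,\mathbb P(\epsilon_1>\beta-\kappa|d|/3)\le\Psi(d/3)\le\kappa N/y.$$
This means that $\beta-\kappa|d|/3\ge a(y)$. ∎

The lower bounds in Theorems 2 and 3 come from the next lemma. In it, $(\zeta,\rho)=(0,Z_N^*)$ for the class $\mathcal X$, and $(\zeta,\rho)=(Q_N,R_N/2)$ for the class $\mathcal X_0$.

**Lemma 3.** *Let $\ell$ be continuous and nondecreasing on $[0,\infty)$ with $\ell(0)=0$, and let $1\le m\le N/(4q)$. For each of the two classes,*
$$\sup_X\mathbb E\sup_{\widehat\theta}\frac1N\sum_{j=1}^N\ell\big(|\langle x_j,\widehat\theta-\theta\rangle-\zeta|\big)\ge\frac{mq}{16N}\,\mathbb E\,\ell\Big(\rho-\frac{R_m}2\Big).$$
*For continuous $F$, this also holds with $\inf_{\widehat\theta}$ in place of $\sup_{\widehat\theta}$.*

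*Proof.* Let $I_1,\dots,I_q$ be the first $q$ consecutive blocks of $m$ indices, and let $I_0$ consist of the remaining indices. Take the $l$th coordinate vector as the row for $j\in I_l$, and the zero row for $j\in I_0$. For $\mathcal X_0$, add the column of ones.

View the sample as its order statistics, assigned to the indices by an independent uniform permutation. For $\mathcal X$, mark one order statistic of modulus $Z_N^*$. For $\mathcal X_0$, mark the first and the last. Let $\mathcal E$ be the event that all marked order statistics are assigned to $I_0$.

On $\mathcal E$ we have $\widehat\Delta=\rho$, and for $\mathcal X_0$ the error in the constant term equals $Q_N$. The errors $d_1,\dots,d_q$ in the other coordinates of the MME fill the box $\prod_l[-A^{(l)},B^{(l)}]$, where
$$A^{(l)}=\zeta+\rho-\max_{j\in I_l}\epsilon_j\ge0,\qquad B^{(l)}=\min_{j\in I_l}\epsilon_j-\zeta+\rho\ge0.$$
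Put $D_l=\max\{A^{(l)},B^{(l)}\}$. Then $D_1\ge\rho-R_m/2$.

Condition on the order statistics and fix $0\le s<\rho$. The event $D_1>s$ means that either all errors in $I_1$ are less than $\zeta+\rho-s$, or all are greater than $\zeta-\rho+s$. Every order statistic satisfies at least one of these two inequalities. So the larger of the two corresponding sets of order statistics, call it $\Lambda$, has at least $N/2$ elements. It contains at most one marked element.

Let $\mathcal E'$ be the event that $I_1$ is filled from $\Lambda$. Then $\mathbb P(D_1>s)\le2\mathbb P(\mathcal E')$. Given $\mathcal E'$, the block $I_1$ receives a marked element with probability at most $2m/N\le1/2$. If it does not, then $I_2\cup\dots\cup I_q$ receives one with probability at most $2(q-1)m/(N-m)\le1/2$. Therefore
$$\mathbb P(D_1>s,\ \mathcal E)\ge\tfrac14\mathbb P(\mathcal E')\ge\tfrac18\mathbb P(\rho-R_m/2>s).$$
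For $s\ge\rho$ the last probability is zero. Integrate with respect to $d\ell(s)$, remove the conditioning, and use the symmetry of the blocks. This gives
$$\frac mN\sum_{l=1}^q\mathbb E\,\ell(D_l)\mathbf 1_{\mathcal E}\ge\frac{mq}{8N}\,\mathbb E\,\ell\Big(\rho-\frac{R_m}2\Big),\tag{10}$$
which proves the first assertion.

Now let $F$ be continuous. For $j\in I_0$, replace the $q$ zero regressors by $\eta j\,(1,\dots,1)$. Fix an outcome in $\mathcal E$ for which the $|\epsilon_j|$ are distinct, so that the box has nonempty interior. Let $\Delta_\eta(d)$ be the maximal absolute residual when the coordinate errors are $d_1,\dots,d_q$, minimized over the constant term if there is one. The marked observations alone give
$$\Delta_\eta(d)\ge\rho-\eta\chi\sum_ld_l.\tag{11}$$
Here $\chi=i\operatorname{sign}\epsilon_i$ for $\mathcal X$, where $i$ is the marked index. For $\mathcal X_0$, $\chi=(i-i')/2$, where $\epsilon_i=Z_N$ and $\epsilon_{i'}=W_N$. In both cases $\chi\ne0$.

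If $d$ is an interior point of the box, then (11) is an equality for small $|\eta|$. For such $\eta$, every minimizer $\widehat d$ therefore satisfies $\eta\chi\sum_l\widehat d_l\ge\eta\chi\sum_ld_l$.

The unperturbed design has full rank. So, as $\eta\to0$, the MMEs stay bounded, and their limit points are MMEs for $\eta=0$. It follows that all minimizers converge to the vertex $(B^{(l)})_l$ for one sign of $\eta$, and to the vertex $(-A^{(l)})_l$ for the other. By Fatou's lemma, the lower limit of the sum of the risks for $\eta$ and $-\eta$, defined with $\inf_{\widehat\theta}$, is at least the left-hand side of (10). This proves the second assertion. ∎

**Proof of Theorem 2.** Let $m_0=\lfloor N/(4q)\rfloor$, so that $1/8\le m_0q/N\le1/4$. Put
$$r(m)=\mathbb E(2Z_N^*-R_m)^p,\qquad M=\max_{m\le m_0}\frac{mq}N\,r(m).$$
Since $2Z_N^*-R_m=2|Q_N|+(R_N-R_m)$, we have $M\asymp\mathbb E|Q_N|^p+M_p$. All the lower bounds follow from Lemma 3 with $\ell(s)=s^p$.

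(i) We prove that $\mathbb EL_p\lesssim M$ for every design with at most $q+1$ columns. If $M=0$, the errors vanish and the claim is trivial, so let $M>0$. Choose $\beta\ge0$ with
$$\mathbb P(|\epsilon_1|>\beta)\le1/N\le\mathbb P(|\epsilon_1|\ge\beta),$$
and put $\xi_j=(|\epsilon_j|-\beta)_+$ and $\xi=\max_j\xi_j$.

First we bound the overshoots $\xi_j$. For $j>m_0$, the events $\{\xi_j>0,\ \xi_i=0\text{ for all }i\ne j\}$ are disjoint, and on the $j$th of them $2Z_N^*-R_{m_0}\ge\xi_j$. Hence
$$8M\ge r(m_0)\ge\frac{3N}{4e}\,\mathbb E\xi_1^p.\tag{12}$$

Next we compare the loss with the tails of $F$. Set $G(0)=0$ and
$$G(s)=\min\{\mathbb P(\epsilon_1>\beta-s),\ \mathbb P(\epsilon_1<-\beta+s)\},\qquad s>0.$$
Let $0<s\le\beta$, so that $G(s)\le1/2$. Let $m\ge1$ be the largest integer not exceeding $m_0$ with $mG(s)\le1/2$. Then $N/(mq)\le8+4NG(s)/q$.

With probability at least $1/2$, either $Z_m\le\beta-s$ or $W_m\ge-\beta+s$. Independently, $\max_{m<j\le N}|\epsilon_j|\ge\beta$ with probability at least $1-e^{-3/4}>1/2$. If both events occur, then
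$$2Z_N^*-R_m=(Z_N^*-Z_m)+(Z_N^*+W_m)\ge s.$$
Thus $s^p\le4r(m)$, and so
$$s^p\le32M\Big(1+\frac NqG(s)\Big),\qquad0\le s\le\beta.\tag{13}$$

Now put $h=M^{1/p}$ and apply Theorem 1 with
$$A_j=(\beta-\epsilon_j)_++h,\qquad B_j=(\beta+\epsilon_j)_++h,\qquad G_j(s)=G((s-h)_+).$$
Let $\Gamma$ be the supremum in that theorem, and let $\Gamma_i$ be the same supremum with the $i$th observation deleted. Then $\mathbb E\Gamma\lesssim q$ and $\mathbb E\Gamma_i\lesssim q$. Moreover, $\Gamma\le1+\Gamma_i$, and $\Gamma_i$ is independent of $\xi_i$.

For any MME put $u_j=\langle x_j,\widehat\theta-\theta\rangle$, and let $\lambda=1+\xi/h$. We have
$$|\epsilon_j-u_j|\le\Delta(\theta)=Z_N^*\le\beta+\xi.$$
Therefore $(\widehat\theta-\theta)/\lambda$ lies in all the slabs, and $|u_j|\le2\lambda(\beta+h)$. So the numbers $s_j=(|u_j|/(3\lambda)-h)_+$ lie in $[0,\beta]$ and satisfy $\sum_jG(s_j)\le\Gamma$. Since $|u_j|\le3\lambda(h+s_j)$, inequality (13) gives
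$$L_p\lesssim\lambda^pM\Big(1+\frac\Gamma q\Big)=(h+\xi)^p\Big(1+\frac\Gamma q\Big)\lesssim M\Big(1+\frac\Gamma q\Big)+\sum_{i=1}^N\xi_i^p\Big(2+\frac{\Gamma_i}q\Big).$$
Taking expectations and using (12), we obtain $\mathbb EL_p\lesssim M$.

(ii) Any real number $z$ can be moved from the errors into the constant term without changing the data or the ranges. The bound just proved, applied to the errors $\epsilon_j-z$, shows that
$$\mathbb EL_p^0\lesssim\mathbb E|Q_N-z|^p+M_p .$$
It remains to choose $z$. Since $|Q_N-Q_{m_0}|\le(R_N-R_{m_0})/2$, we have $\mathbb E|Q_N-Q_{m_0}|^p\lesssim M_p$. The same holds for the midrange $Q'$ of the next $m_0$ errors. Hence $\mathbb E|Q_{m_0}-Q'|^p\lesssim M_p$. As $Q'$ is independent of $Q_{m_0}$, there is a nonrandom $z$ with $\mathbb E|Q_{m_0}-z|^p\lesssim M_p$. For this $z$, $\mathbb E|Q_N-z|^p\lesssim M_p$. ∎

**Proof of Theorem 3.** We first show that (2) implies, for every $p>0$,
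$$\mathbb E|\epsilon_1|^p<\infty,\qquad\mathbb E\Big|Q_N-\frac{a_+(N)-a_-(N)}2\Big|^p\to0,\qquad M_p\to0.\tag{14}$$
We treat the upper tail, as the lower one is handled in the same way.

Put $\tilde a(y)=a_+(\max\{y,2\})$. By (2) and monotonicity, $\tilde a(2y)-\tilde a(y)\to0$ as $y\to\infty$. Consequently, $\tilde a(\lambda y)-\tilde a(y)\to0$ locally uniformly in $\lambda>0$, and for some $K$,
$$|\tilde a(y)-\tilde a(y')|\le K(1+|\ln(y/y')|),\qquad y,y'\ge1.\tag{15}$$
Represent the errors as $\epsilon_j=a_+(Y_j)$, where the $Y_j$ are independent and $\mathbb P(Y_j>y)=1/y$ for $y\ge1$. By (15) and its analogue for $a_-$, all moments of $\epsilon_1$ are finite.

Let $Y_n^*=\max_{j\le n}Y_j$. Each absolute moment of $\ln(Y_n^*/n)$ is bounded in $n$. Also, $Z_n=\tilde a(Y_n^*)$ unless $Y_n^*<2$. The latter event has probability $2^{-n}$, and on it $\epsilon_1\le Z_n\le a_+(2)$. By (15) and uniform integrability,
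$$e_n:=\mathbb E|Z_n-\tilde a(n)|^p\to0.$$
Together with its analogue for $W_n$, this gives the second relation in (14).

For $m\le y=N/(4q)$,
$$\frac my\,\mathbb E(Z_N-Z_m)^p\lesssim e_N+(\tilde a(N)-\tilde a(y))^p+\frac my\big[(\tilde a(y)-\tilde a(m))^p+e_m\big].$$
The first two terms tend to zero. For fixed $\delta\in(0,1)$, the last term tends to zero uniformly in $m\ge\delta y$. For $m<\delta y$, by (15), it is at most a constant times $\sup_{s<\delta}s(1+|\ln s|)^p$, which is small for small $\delta$. Thus $M_p\to0$, and (14) is proved.

By (14) and Theorem 2, (c) implies (b). Clearly, (b) implies (a).

Assume (a), and apply Lemma 3 with $\ell(s)=\min\{1,s\}$. Taking $m=1$ gives $q/N\to0$, because $\rho\ge R_2/2$ and $F$ is nondegenerate. Taking $m=m_0$ shows that $Z_N-Z_{m_0}$, $W_{m_0}-W_N$, and $Q_N$ tend to zero in probability. For $N\ge8q$, the independent events
$$\big\{Z_{m_0}\le a_+(N/(4q))\big\},\qquad\Big\{\max_{m_0<j\le N}\epsilon_j\ge a_+(N)\Big\}\tag{16}$$
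have probabilities at least $1/4$ and $1/2$, respectively. Hence $a_+(N)-a_+(N/(4q))\to0$, and the same holds for $a_-$. This is (2). Condition (3) now follows from (14), since $Q_N\to0$ in probability.

For $\mathcal X_0$ the argument is the same, with the statements about $Q_N$ omitted. ∎

**Verification of Examples 1 and 2.** For standard normal errors, $ya'(y)\asymp(\ln y)^{-1/2}$ when $y\ge2$. Hence
$$a(N)-a\Big(\frac N{4q}\Big)\asymp\frac{\ln(4q)}{\sqrt{\ln N}},\qquad|\tilde a(y)-a(N)|\lesssim\frac{|\ln(y/N)|}{\sqrt{\ln N}}.$$
The first relation and (16) give the lower bound in (4). The second gives, for $m\le N$,
$$\mathbb E|Z_m-a(N)|^p\lesssim\frac{\ln^p(eN/m)}{(\ln N)^{p/2}}+2^{-m}.$$
So $\mathbb E|Q_N|^p+M_p\lesssim\ln^p(4q)(\ln N)^{-p/2}+q/N$. The term $q/N$ is absorbed by the first one, as one sees by considering $q\le\sqrt N$ and $q>\sqrt N$ separately.

In Example 2, $r(m)\le\mathbb E(2-R_m)^p\lesssim m^{-p/\alpha}$. For a small fixed $\eta>0$, the independent events $\{Z_m\le1-2\eta m^{-1/\alpha}\}$ and $\{\max_{m<j\le N}\epsilon_j>1-\eta m^{-1/\alpha}\}$ have probabilities bounded away from zero. So $r(m)\asymp m^{-p/\alpha}$ for $m\le m_0$, and maximizing over $m$ gives (5). ∎

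**Proof of Theorem 4.** The letters $K,K_1,K_2,\dots$ denote constants depending on $\delta$, $q$, and $F$ only.

(i) Apply Theorem 1 with $A_j=1-\epsilon_j$ and $B_j=1+\epsilon_j$. The intersection of the slabs is $\{d:\Delta(\theta+d)\le1\}$, and it contains $\widehat\theta-\theta$ for every MME. On this set $|\langle x_j,d\rangle|\le2$. Also, $G_j(s)\ge c_1s^\alpha/\alpha$ for $s\le1$. Hence, with probability at least $1-\delta/3$,
$$\{d:\Delta(\theta+d)\le1\}\subset K_1\mathcal B_N,\qquad\mathcal B_N=\Big\{d:\sum_{j\le N}|\langle x_j,d\rangle|^\alpha\le1\Big\}.\tag{17}$$
This gives the upper bound.

For the lower bound, choose $q$ vectors in the compact set $\mathcal B_N$ with the largest absolute determinant, and take them as a basis. In the new coordinates, Cramer's rule gives $\mathcal B_N\subset[-1,1]^q$. Since the basis vectors lie in $\mathcal B_N$, we have $\sum_j|x_{ji}|^\alpha\le1$ for each $i$. Therefore
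$$\sigma_\alpha(c)\le\sqrt q\,|c|,\qquad\sum_j|x_j|^\alpha\le K_2.$$

Put $w=(\widehat\theta-\theta,\ N^{1/\alpha}(1-\widehat\Delta))\in\mathbb R^{q+1}$. At least $N/2$ rows satisfy $|x_j|^\alpha\le2K_2/N$. With probability at least $1-\delta/3$, one of these rows has $|\epsilon_j|\ge1-K_3N^{-1/\alpha}$. For that row,
$$1\ge\widehat\Delta\ge|\epsilon_j|-|x_j|\,|\widehat\theta-\theta|.$$
Together with (17), this shows that $|w|\le K_4$ for all MMEs, with probability at least $1-2\delta/3$.

It remains to show that $w$ is unlikely to fall in a set of small volume. Since $N>q$, we have $\widehat\Delta>0$ almost surely. A basic MME then has $q+1$ active constraints with distinct indices $j\in I$ and signs $s_j=\pm1$. These constraints read
$$1-s_j\epsilon_j=\langle z_j,w\rangle,\qquad z_j=(-s_jx_j,\ N^{-1/\alpha}),\qquad j\in I.\tag{18}$$
The norms $|z_j|$ do not depend on the signs, and $\sum_{j\le N}|z_j|^\alpha\le K_5$.

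Fix $I$, the signs, and a number $r>1$ with $r(\alpha-1)>-1$. Let $g_j$ be the density of $(1-s_j\epsilon_j)/|z_j|$. By (A),
$$\int_0^{K_4}g_j^r=|z_j|^{r-1}\int_0^{K_4|z_j|}f(s_j(1-y))^r\,dy\le K_6|z_j|^{r\alpha}.$$
Let $\Omega$ be a compact subset of $\{|w|\le K_4\}$. Its image under the map $w\mapsto(\langle z_j,w\rangle/|z_j|)_{j\in I}$ lies in $[-K_4,K_4]^{q+1}$. By Hadamard's inequality, this image has volume at most $\operatorname{vol}\Omega$. By independence and Hölder's inequality, system (18) has a solution in $\Omega$ with probability at most
$$K_7(\operatorname{vol}\Omega)^{1-1/r}\prod_{j\in I}|z_j|^\alpha.$$
Summing over all $I$ and all signs, we get
$$\mathbb P(w\in\Omega\text{ for some basic MME})\le K_7(2K_5)^{q+1}(\operatorname{vol}\Omega)^{1-1/r}.$$
Take $\Omega=\{w=(d,h):|w|\le K_4,\ |\langle c,d\rangle|\le\eta|c|\}$. Its volume is at most $K_8\eta$, so the last probability is below $\delta/3$ for a sufficiently small $\eta=\eta(\delta,q,F)$. Since $|c|\ge\sigma_\alpha(c)/\sqrt q$, the lower bound follows.

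(ii) The sets $\mathcal B_N$ decrease and are compact for large $N$. Under (6) their intersection is $\{0\}$, so their diameters tend to zero. By (17), the diameter of $\{d:\Delta(\theta+d)\le1\}$ tends to zero in probability. These sets contain 0 and also decrease with $N$, so the convergence is almost sure.

If the series in (6) converges for some $v\ne0$, then $\sigma_\alpha(v)$ is bounded away from zero in $N$. The lower bound in (i), with $c=v$ and $\delta=1/2$, rules out convergence in probability. ∎
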